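# A Characterization of Elliptical Distributions by Robust Principal Components

Claude

*Autonomous unpublished manuscript*

This paper studies robust principal subspaces, defined by minimizing the mean of a concave function of the squared residuals, as the linear coordinates of centered data vary. At an elliptical distribution they coincide with the classical subspaces, and the objective function has no spurious local minima. We prove a converse. Fix a single robust loss function and a codimension of at least two. If the set of minimizers is connected in every linear coordinate system, then a symmetric distribution with finite second moments must be elliptical. Every other such distribution therefore has an open set of coordinate systems with spurious local minima, and the robust subspace jumps across a set of codimension at most one. The restriction on the codimension of the subspace is sharp, as we show by constructing non-elliptical exceptions for hyperplanes in every dimension. The proof combines a winding number argument with a rigidity property of convex hypersurfaces.

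*AMS classifications:* 62H05, 62H25, 62F35.

*Key words and phrases:* characterization; elliptically contoured distribution; Fisher consistency; local minimum; principal component analysis; robustness.

## 1. INTRODUCTION

Classical principal component analysis (PCA) has two convenient properties at every distribution with a covariance matrix. All local minima of its objective function are global, and its solutions, when not unique, form a connected set. These properties can be lost when the objective function is modified to resist outliers.

Kamiya and Eguchi [12], extending a rule of Xu and Yuille [18], defined a robust principal component vector as a unit vector $\gamma$ minimizing

$$
E\,\rho\Big(\tfrac12\{\|x-\mu\|^2-(\gamma^T(x-\mu))^2\}\Big). \tag{1}
$$

Here $\rho$ is non-decreasing and concave, and their condition for robustness is that $\psi=\rho'$ satisfy

$$
\sup_{z\ge0}z^{1/2}\psi(z)<\infty. \tag{2}
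$$

They also indicated a version for $k$-dimensional subspaces. Their proof of Fisher consistency shows that, at an elliptical distribution with center $\mu$, the stationary points of (1) are just the eigenvectors of the scatter matrix. Ellipticity is preserved by linear maps, so this remains true in all linear coordinates, although the estimator is not affine equivariant. They further observed that their reweighting algorithm, unlike the one for an $M$-estimator, did not need a good starting value.

Fisher consistency at elliptical distributions has since been obtained for related residual-based methods (Boente and Salibián-Barrera [2], Croux *et al.* [4]; see also Maronna [14]). Outside this model, Lerman and Maunu [13] discuss examples with many local minima, and Maunu, Zhang and Lerman [15] give conditions which exclude them near an underlying subspace. Instability of robust fits was illustrated by Hettmansperger and Sheather [9]. Ellis [6, 7, 8] showed by topological methods that essentially every way of fitting planes has singularities, and that for a class of methods including classical PCA they have codimension at most two. These results give sufficient conditions for good behavior, examples of bad behavior, or bounds shared with the classical method.

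In the present paper we ask *at which distributions the robust method keeps the two classical properties in all linear coordinates*. The answer, for any one loss function of the class, is that only the elliptical distributions do so, provided the fitted subspace has codimension at least two. In particular this holds for the first principal component in dimension $p\ge3$. It can fail for $p=2$, and more generally for hyperplanes.

The closest characterizations known to us are those by linearity of regression (Eaton [5]), which amount to imposing prescribed stationarity equations for all weight functions at once. Here there is only one weight function, and nothing is assumed about where the minimizers lie.

The paper is arranged as follows. Section 2 states the main results, and Section 3 reduces them to a single implication. That implication is proved in Sections 4 and 5. Section 6 treats hyperplanes, and Section 7 makes a comparison with $M$-estimation. Four proofs are deferred to the Appendix.

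## 2. A CHARACTERIZATION THEOREM

Let $\rho$ be non-decreasing and concave on $[0,\infty)$, with $\rho(0)=0$. Its right derivative $\psi$ is assumed to satisfy $\psi(0)=1$ and (2). Let $x$ be a random vector in $\mathbb R^p$ for which $\Sigma=E(xx^T)$ is finite and positive definite. We assume throughout that at least one of the following holds:

(i) $\psi$ is continuous and positive;

(ii) $x$ has a density which is positive near the origin.

Condition (i) covers the logistic weight of Xu and Yuille and the weight $e^{-\beta z}$, with no regularity required of $x$. Condition (ii) admits the truncated loss $\min\{z,\eta\}$.

We take the center to be given and place it at the origin; an estimated center is discussed in Section 7. The objective function below is unchanged when $x$ is multiplied by an independent random sign. We therefore assume that $x$ and $-x$ have the same distribution. For an asymmetric $x$, the results apply to its symmetrization. We call $x$ *elliptical* if the distribution of $\Sigma^{-1/2}x$ is orthogonally invariant.

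Fix $1\le k\le p-1$ and put $r=p-k$. We represent a $k$-dimensional subspace by the orthogonal projection $P$ onto its orthogonal complement, and write $\mathcal P$ for the set of orthogonal projections of rank $r$. For a nonsingular $p\times p$ matrix $A$, define

$$
L_A(P)=E\,\rho\big(\tfrac12\|PAx\|^2\big),\qquad T(A)=\mathop{\rm argmin}_{P\in\mathcal P}L_A(P).
$$

When $k=1$ and $P=I-\gamma\gamma^T$, this is (1) for the data $Ax$. The *classical solutions* are the minimizers of $\operatorname{tr}(PA\Sigma A^T)$ over $\mathcal P$.

**Theorem 2.1.** *Let $1\le k\le p-2$. The following statements are equivalent.*

(a) *$x$ is elliptical.*

(b) *For every $A$, $T(A)$ is the set of classical solutions.*

(c) *For every $A$, $T(A)$ is connected.*

(d) *For Lebesgue almost every $A$, every local minimizer of $L_A$ is global.*

(e) *The set of $A$ for which $T(A)$ has more than one element has $(p^2-1)$-dimensional Hausdorff measure zero.*

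The next theorem describes how these statements fail.

**Theorem 2.2.** *Let $1\le k\le p-2$, and suppose that $x$ is not elliptical. Then there are disjoint compact sets $U_1,U_2\subset\mathcal P$ and an open ball $\mathcal B$ of nonsingular matrices, partitioned into $\mathcal B_0,\mathcal B_1,\mathcal B_2$, with the following properties.*

1. *For $A\in\mathcal B$, we have $T(A)\subset U_1\cup U_2$, and the minimum of $L_A$ over each $U_i$ is attained only at interior points of $U_i$.*
2. *For $i=1,2$, the set $\mathcal B_i$ is open and nonempty, and $T(A)\subset U_i$ for $A\in\mathcal B_i$.*
3. *The set $\mathcal B_0$ has positive $(p^2-1)$-dimensional Hausdorff measure, and $T(A)$ meets both $U_1$ and $U_2$ for $A\in\mathcal B_0$.*

Thus, however ties are broken, the estimate jumps between $U_1$ and $U_2$ on every path in $\mathcal B$ from $\mathcal B_1$ to $\mathcal B_2$.

The spurious minima also trap the algorithm of [12]. For centered data $y=Ax$, that algorithm replaces $P$ by a classical solution for the weighted matrix $E\{\psi(\|Py\|^2/2)yy^T\}$.

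**Corollary 2.1.** *In Theorem 2.2, suppose that $\psi$ is continuous and strictly decreasing. Then for each $A\in\mathcal B_1\cup\mathcal B_2$ there is a nonempty open set of starting values from which the algorithm stays at a positive distance from $T(A)$.*

The corollary is proved in the Appendix. The results apply, for example, to $(1-\varepsilon)N_p(0,\Sigma_1)+\varepsilon N_p(0,\Sigma_2)$ for every $0<\varepsilon<1$, unless $\Sigma_1$ and $\Sigma_2$ are proportional. Under (i) they also apply to every finite data set spanning $\mathbb R^p$.

## 3. PRELIMINARY FACTS

In this section $1\le k\le p-1$. For a positive semidefinite matrix $Q$, put

$$
F(Q)=2E\,\rho(\tfrac12x^TQx),\qquad W(Q)=E\{\psi(\tfrac12x^TQx)\,xx^T\}.
$$

Then $2L_A(P)=F(A^TPA)$. Under either (i) or (ii), $W(Q)$ is positive definite, and it is continuous in $Q$ by dominated convergence. In case (ii), continuity uses the fact that $\psi$ has countably many jumps while $x^TQx$ has no atoms for $Q\ne0$. Moreover,

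$$
F(Q')-F(Q)=\int_0^1\operatorname{tr}\{W(Q+t(Q'-Q))(Q'-Q)\}\,dt. \tag{3}
$$

In particular, $F(Q')>F(Q)$ whenever $Q'-Q$ is positive semidefinite and nonzero.

Our first proposition is the known direction. For $k=1$ it is essentially the Fisher consistency theorem of [12].

**Proposition 3.1.** *Statement* (a) *implies* (b), (d) *and* (e), *and* (b) *implies* (c).

*Proof.* Assume (a). Since $Ax$ is elliptical too, it is enough to examine $A=I$. Let $P$ be a local minimizer. Differentiation along rotations gives $(I-P)W(P)P=0$. Elliptical distributions have linear regressions [3], so $E\{(I-P)x\mid Px\}=\Gamma Px$ for some matrix $\Gamma$. Hence $\Gamma PW(P)P=0$, and so $\Gamma P=0$. It follows that $P$ commutes with $\Sigma$.

Write $P=\sum_{i\in J}\gamma_i\gamma_i^T$, where the $\gamma_i$ form an orthonormal eigenbasis of $\Sigma$ with eigenvalues $\lambda_i$. Suppose that $\lambda_i>\lambda_j$ for some $i\in J$ and $j\notin J$. Replace $\gamma_i$ by $\gamma_i\cos\theta+\gamma_j\sin\theta$. By ellipticity, the new squared residual is distributed as

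$$
x^T\{P-(1-\lambda_j/\lambda_i)\sin^2\theta\,\gamma_i\gamma_i^T\}x.
$$

By (3) the objective function strictly decreases, which is a contradiction. Thus every local minimizer is a classical solution. All classical solutions give the same distribution of $\|Px\|$, so (b) and (d) follow.

The classical solution is unique unless the $k$th and $(k+1)$th largest eigenvalues of $A\Sigma A^T$ coincide. In that case the solutions form a Grassmann manifold, which is connected. Hence (b) implies (c). Finally, the symmetric matrices with a repeated eigenvalue form a finite union of manifolds of codimension at least two [17], and $A\mapsto A\Sigma A^T$ is a submersion. This gives (e). ∎

**Proposition 3.2.** *If* (c) *fails, then the conclusion of Theorem 2.2 holds. In particular,* (d) *and* (e) *fail.*

*Proof.* Let $T(A_0)$ be the union of disjoint nonempty compact sets $T_1,T_2$, and let $U_1,U_2$ be disjoint compact neighborhoods of them. Outside the interiors of $U_1$ and $U_2$, the function $L_{A_0}$ is bounded away from its minimum. So property 1 holds on a small ball $\mathcal B$ around $A_0$.

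The functions $m_i(A)=\min_{U_i}L_A$ are continuous. Define $\mathcal B_1,\mathcal B_2,\mathcal B_0$ by $m_1<m_2$, $m_2<m_1$ and $m_1=m_2$, respectively.

To show that $\mathcal B_i\neq\emptyset$, take $P_i\in T_i$ and put $D_t=I+t(I-P_i)$ for $t>0$. For $P\in\mathcal P$, the squared distance from $D_ty$ to the subspace $D_t\ker P$ is

$$
\min_{v\in\ker P}\big\{\|y-v\|^2+(2t+t^2)\|(I-P_i)(y-v)\|^2\big\}.
$$

This quadratic form in $y$ is at least $\|Py\|^2$. Equality for all $y$ holds exactly when $(I-P_i)P=0$, that is, when $P=P_i$. Since $D_t\ker P_i=\ker P_i$, we obtain $T(D_tA_0)=\{P_i\}$ from (3). Thus $D_tA_0\in\mathcal B_i$ for small $t$.

Every small translate of a segment joining $\mathcal B_1$ to $\mathcal B_2$ meets $\mathcal B_0$. Hence an orthogonal projection of $\mathcal B_0$ onto a hyperplane has nonempty interior, which proves property 3. ∎

Theorems 2.1 and 2.2 are thereby reduced to the implication (c) ⇒ (a).

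## 4. LEVEL SETS OF THE OBJECTIVE FUNCTION

Throughout this section we assume (c), and we study $F$ on matrices of rank one. Put

$$
f(u)=F(uu^T),\qquad W_u=W(uu^T),\qquad c_*=\liminf_{\|u\|\to\infty}f(u).
$$

By (3), $f$ is continuously differentiable with gradient $2W_uu$, so it has a positive derivative along every ray from the origin. For $0<c<c_*$, the set

$$
K_c=\{u:f(u)\le c\}
$$

is therefore a compact, symmetric, star-shaped neighborhood of the origin.

We need the following topological fact, which is proved in the Appendix. It is a set-valued form of the no-retraction theorem. The use of such an argument to produce singularities of line fitting is due to Ellis [6], [8, Section 1.5].

**Lemma 4.1.** *Let $\mathcal D$ be a closed disc, $\mathbb T$ a circle, and $Z\subset\mathcal D\times\mathbb T$ a closed set whose fibers $Z_s$, $s\in\mathcal D$, are nonempty and connected. Suppose that a continuous map $\nu:\partial\mathcal D\to\mathbb T$ of nonzero degree satisfies $\nu(s)\notin Z_s$ for all $s\in\partial\mathcal D$. Then $Z_s=\mathbb T$ for some $s$.*

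We apply the lemma to a family of nearly singular matrices. Fix $c\in(0,c_*)$, a subspace $\Pi$ of dimension $k+1$, a plane $\Pi_2\subset\Pi$, and an orthonormal basis $w_1,\dots,w_{r-1}$ of $\Pi^\perp$. Let $\pi$ be the orthogonal projection onto $\Pi_2$. The set $K=K_c\cap\Pi$ lies between two centered balls of $\Pi$, of radii $R_0\le R_1$. Fix $0<\varepsilon<R_0^2/(2R_1^2)$.

The positive semidefinite quadratic forms $s$ on $\Pi_2$ with trace one make up a closed disc $\mathcal D$, whose boundary consists of the forms of rank one. For $s\in\mathcal D$, let $S_s$ be the multiple of

$$
u\mapsto s(\pi u)+\varepsilon\|u\|^2,\qquad u\in\Pi,
$$

whose maximum over $K$ is one. The ellipsoid $\mathcal E_s=\{u\in\Pi:S_s(u)=1\}$ circumscribes $K$. The minimum of $f$ over $\mathcal E_s$ is $c$, and it is attained exactly at the *contact points*, that is, at the maximizers of $S_s$ over $K$. These satisfy

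$$
s(\pi u)\ge\tfrac12R_0^2-\varepsilon R_1^2>0. \tag{4}
$$

Choose a $p\times(k+1)$ matrix $B_s$, continuous in $s$, which maps the unit sphere of $\mathbb R^{k+1}$ onto $\mathcal E_s$. For $\delta\ge0$ put

$$
B=(B_s,\ \delta w_1,\ \delta^2w_2,\ \dots,\ \delta^2w_{r-1}).
$$

Regard $\mathbb R^{k+1}$ as the span of the first $k+1$ coordinate vectors of $\mathbb R^p$. For $u=B_s\omega\in\mathcal E_s$, define

$$
\Lambda_{s,\delta}(u)=\min\{F(BPB^T):P\in\mathcal P,\ P\omega=\omega\}.
$$

This function is even and is continuous in $(s,\delta,\omega)$. Also $\Lambda_{s,0}=f$ on $\mathcal E_s$. Indeed, $BPB^T-uu^T$ is positive semidefinite, and it vanishes when $\delta=0$ and $P-\omega\omega^T$ projects onto the last $r-1$ coordinates.

**Lemma 4.2.** *There are sequences $\delta_j\downarrow0$ and $s_j\to s_\infty$ such that, for every unit vector $e\in\Pi_2$, the function $\Lambda_{s_j,\delta_j}$ has a minimizer $u_j(e)$ with $\pi u_j(e)$ a positive multiple of $e$. Every limit point $u$ of $u_j(e)$ is a contact point for $s_\infty$, and $\pi u$ is a positive multiple of $e$.*

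*Proof.* Let $\delta>0$. Since $r+(k+1)>p$, the range of each $P\in\mathcal P$ meets $\mathbb R^{k+1}$ in a nonzero subspace. Hence $B_s\omega$ minimizes $\Lambda_{s,\delta}$ if and only if $P\omega=\omega$ for some $P\in T(B^T)$. The pairs $(P,\pm\omega)$ of this kind form a compact set. It maps onto the connected set $T(B^T)$ with projective spaces as fibers, so it is connected. Thus the minimizers of $\Lambda_{s,\delta}$, taken up to sign, form a connected set.

By (4) and compactness, for all small $\delta$ we have $s(\pi u)>0$ for every $s\in\mathcal D$ and every minimizer $u$. Let $Z_s$ be the set of lines in $\Pi_2$ spanned by these vectors $\pi u$. For $s\in\partial\mathcal D$, the null line $\nu(s)$ of $s$ is not in $Z_s$, and $\nu$ is a homeomorphism onto the circle of all lines in $\Pi_2$. By Lemma 4.1, some $Z_s$ contains every line. The assertions follow on letting $\delta\to0$ along a subsequence and using (4) again. ∎

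We use this lemma twice, first at order zero in $\delta$ and then at order two.

**Proposition 4.1.** *For $0<c<c_*$ there is a positive definite quadratic form $q_c$ such that $K_c=\{q_c\le1\}$.*

*Proof.* In Lemma 4.2, let $\varepsilon\to0$ along a sequence for which $s_\infty$ converges, say to $s$. The positive maximum of $s$ over $\pi K$ is then attained on every ray of $\Pi_2$. Hence $s$ is positive definite, and the star-shaped set $\pi K$ is a solid ellipse.

Since $\Pi_2$ is arbitrary, the squared support function of $K$ is a quadratic form on each plane of $\Pi$. It satisfies the parallelogram law and is therefore a quadratic form on $\Pi$ (Jordan and von Neumann [11]). So the convex hull of $K$ is an ellipsoid. Its boundary points are extreme points and thus belong to $K$. As $K$ is star-shaped, it equals this ellipsoid.

Finally, each plane of $\mathbb R^p$ lies in some $\Pi$. The same use of the parallelogram law shows that the squared gauge function of $K_c$ is a quadratic form. ∎

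For $u\ne0$ we have $q_c(u)=t^{-2}$, where $f(tu)=c$ and $t>0$. Consequently

$$
N_c=-\partial q_c/\partial c
$$

exists, is continuous in $c$, and is a positive definite quadratic form.

From now until the end of Section 5, let $k\le p-2$. Our assumptions, including (c), are preserved by linear transformations of $x$. So for a given $c$ we may assume that $q_c(u)=\|u\|^2$. Let $\mathcal V$ be a subspace of dimension $k+2$. For orthonormal $u,w\in\mathcal V$, put

$$
\sigma(u,w)=\min\{b^TW_ub:b\in\mathcal V,\ u^Tb=0,\ w^Tb=1\}.
$$

**Proposition 4.2.** *Suppose that $q_c(u)=\|u\|^2$. For each unit vector $w\in\mathcal V$, the function $N_c(u)\sigma(u,w)$ agrees with a quadratic form in $u$ on every great circle of $\mathcal V$ orthogonal to $w$.*

*Proof.* Apply Lemma 4.2 with $\Pi=\mathcal V\cap w^\perp$, $w_1=w$ and $\varepsilon=1/4$, taking for $\Pi_2$ the plane of the circle. Write $S_j,\mathcal E_j,\Lambda_j$ for the objects belonging to $(s_j,\delta_j)$, and put $c_j=\min\Lambda_j$. Since $K$ is the unit ball, the contact points are unit eigenvectors for the largest eigenvalue, and they lie in $\Pi_2$. Hence

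$$
u_j(e)\to e,\qquad c_j\to c,\qquad S_j(u)\to\|\pi u\|^2+\tfrac13\|u-\pi u\|^2 .
$$

We first show that, for any $u_j\in\mathcal E_j$ tending to a unit vector $e\in\Pi_2$,

$$
\Lambda_j(u_j)=f(u_j)+\delta_j^2\{\sigma(e,w)+o(1)\}. \tag{5}
$$

Write $u_j=B_{s_j}\omega$ and $P=\omega\omega^T+P'$. Then $P'$ ranges over the projections of rank $r-1$ in $\omega^\perp$, and $BPB^T=u_ju_j^T+BP'B^T$. By (3), the two quantities

$$
F(BPB^T)-f(u_j)\qquad\text{and}\qquad\operatorname{tr}(W_eBP'B^T)
$$

are bounded above and below by constant multiples of $\operatorname{tr}(BP'B^T)$. This trace is $O(\delta_j^2)$ when $P'$ projects onto the last $r-1$ coordinates, and hence also when $P'$ minimizes either quantity. By (3) and the continuity of $W$, the two minima differ by $o(\delta_j^2)$.

The second minimum is the sum of the $r-1$ smallest eigenvalues of the Gram matrix, in the inner product $W_e$, of

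$$
a_1,\dots,a_k,\ \delta_jw,\ \delta_j^2w_2,\dots,\delta_j^2w_{r-1}.
$$

Here the $a_i$ are the images under $B_{s_j}$ of an orthonormal basis of $\omega^\perp\cap\mathbb R^{k+1}$. Their own Gram matrix stays uniformly positive definite. They span the tangent space of $\mathcal E_j$ at $u_j$, which tends to $\Pi\cap e^\perp$.

Subtract from the last $r-1$ vectors their $W_e$-orthogonal projections onto this tangent space. This is a congruence by a matrix $I+O(\delta_j)$, so by the minimax principle it multiplies each eigenvalue by $1+O(\delta_j)$. The resulting matrix is block diagonal, and its small block has trace $\delta_j^2\{\sigma(e,w)+o(1)\}$. This proves (5).

Now consider the quadratic form $\Delta_j=S_j-q_{c_j}$ on $\Pi$. For $u_j$ as above, $S_j(u_j)=1=q_{f(u_j)}(u_j)$. The mean value theorem, (5) and the inequality $c_j\le\Lambda_j(u_j)$ give

$$
\Delta_j(u_j)=\{c_j-f(u_j)\}\{N_c(e)+o(1)\}\le\delta_j^2\{N_c(e)\sigma(e,w)+o(1)\}, \tag{6}
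$$

with equality when $u_j=u_j(e)$.

Since $\Delta_j(u)\to-\frac23\|u-\pi u\|^2$, the function

$$
\bar\Delta_j(y)=\max\{\Delta_j(u):u\in\Pi,\ \pi u=y\}
$$

is a quadratic form on $\Pi_2$ for large $j$, and the maximizing $u$ tends to $y$. Take the maximizer for $y=e$ and rescale it, by a factor tending to one, so that it lies on $\mathcal E_j$. Then (6) yields

$$
\limsup\delta_j^{-2}\bar\Delta_j(e)\le N_c(e)\sigma(e,w).
$$

The equality case of (6), together with $\Delta_j(u_j(e))\le\bar\Delta_j(\pi u_j(e))$, gives the reverse inequality for the lower limit. Thus $N_c(e)\sigma(e,w)$ is a pointwise limit of quadratic forms on the circle, and so is itself one. ∎

## 5. PROOF OF ELLIPTICITY

We shall read Proposition 4.2 as a condition on the curvature of a convex hypersurface. The following lemma, proved in the Appendix, says that only spheres satisfy it.

**Lemma 5.1.** *Let $d\ge2$. Let $H$ be an even $C^2$ function on $\mathbb R^{d+1}\setminus\{0\}$, positively homogeneous of degree one, with $\nabla^2H(u)$ positive definite on $u^\perp$. For nonzero $w\perp u$, put*

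$$
\sigma_H(u,w)=\min\{b^T\nabla^2H(u)b:w^Tb=1\}.
$$

*Let $N$ be a positive definite quadratic form. Suppose that, for each $w$, the function $N(u)\sigma_H(u,w)$ agrees with a quadratic form on every great circle orthogonal to $w$. Then $H$ is a constant multiple of $\|u\|$.*

*Proof of* (c) ⇒ (a). Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(t)=\psi(t^2/2)$ almost everywhere, and put $g(u)=E\chi(u^Tx)$. Then $g$ is even and of class $C^2$, with $\nabla^2g(u)=W_u$. Since $t\chi'(t)-\chi(t)=\rho(t^2/2)$, we have

$$
u^T\nabla g(u)=g(u)+\tfrac12f(u). \tag{7}
$$

Fix $c\in(0,c_*)$, choose coordinates in which $q_c(u)=\|u\|^2$, and set

$$
H(u)=\|u\|\{g(u/\|u\|)+c/2\}.
$$

On the unit sphere, $H$ and $g$ have the same tangential derivatives. By (7) they also have the same radial derivative, so $\nabla H=\nabla g$ there. Differentiating this identity along the sphere gives $\nabla^2H(u)b=W_ub$ for $b\perp u$. Also $\nabla^2H(u)u=0$ by homogeneity.

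Therefore the restriction of $H$ to any $\mathcal V$ has $\sigma_H=\sigma$. Proposition 4.2 and Lemma 5.1, with $d=k+1$, show that $g$ is constant on the unit sphere of $\mathcal V$. As $\mathcal V$ is arbitrary, $g$ is constant on $\{f=c\}$.

This conclusion does not depend on the coordinates, and it holds for every $c\in(0,c_*)$. Both $f$ and $g$ increase strictly along rays. Hence, on $\{0<f<c_*\}$, we have $f=\Phi(g)$ for a continuous function $\Phi$. Along a ray $t\mapsto tu$, equation (7) becomes

$$
\frac{dg}{d\log t}=g+\tfrac12\Phi(g).
$$

The increment of $\log t$ between two levels is thus the same on all rays. So the ellipsoids $K_c$ are dilates of one another, and we may choose coordinates in which all of them are balls.

The minimum of $f$ over $\|u\|=t$ increases strictly with $t$, so it is less than $c_*$. Every sphere about the origin therefore meets one of the level sets just considered, and hence coincides with it. We conclude that $f(u)$ depends only on $\|u\|$.

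By (2), $\rho(z)\le\min\{z,Cz^{1/2}\}$ for some $C$. For $1/2<\alpha<1$ we therefore have

$$
\int_0^\infty\rho(tz)\,t^{-\alpha-1}\,dt=C_\alpha z^\alpha,\qquad0<C_\alpha<\infty. \tag{8}
$$

Put $z=(u^Tx)^2/2$ and take expectations. It follows that $E|u^Tx|^{2\alpha}$ is the same for all unit vectors $u$. By analytic continuation this remains true for $0<\operatorname{Re}\alpha<1$. The uniqueness theorem for Mellin transforms now shows that the distribution of $|u^Tx|$ does not depend on $u$. Since $x$ is symmetric, neither does that of $u^Tx$. The characteristic function of $x$ is thus orthogonally invariant. ∎

This completes the proofs of Theorems 2.1 and 2.2. Condition (2) was used only in (8), where $\rho(z)=O(z^a)$ for some $a<1$ would suffice. Some such condition is needed, since $\rho(z)=z$ satisfies (b)–(e) at every distribution.

## 6. THE CASE OF HYPERPLANES

When $k=p-1$ there is no room for the vector $w$ of Proposition 4.2. In this case the conclusion of Proposition 4.1 is also sufficient for (c), and it does not force ellipticity.

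**Theorem 6.1.** *Let $p\ge2$ and $k=p-1$, and assume* (ii). *Then each of* (c) *and* (d) *is equivalent to the condition that all level sets of $f$ in $\mathbb R^p\setminus\{0\}$ are ellipsoids centered at the origin. For $\rho(z)=\min\{z,\eta\}$, this condition is satisfied by some non-elliptical symmetric distribution with finite second moments and a positive continuous density.*

*Proof.* Under (ii), Fatou's lemma gives $c_*=2\sup\rho$, so $f<c_*$ everywhere. By Proposition 3.2, (d) implies (c). By Proposition 4.1, whose proof applies with $B=B_s$, (c) implies the condition on the level sets.

Conversely, assume that condition. Here $P=\omega\omega^T$ and $2L_A(P)=f(A^T\omega)$. Let $\omega_0$ be a local minimizer on the unit sphere, with value $c$. Then the quadratic form $q_c(A^T\omega)$ has the local minimum one at $\omega_0$. A local minimum of a quadratic form on the sphere is global. Hence $f(A^T\omega)\ge c$ for all unit vectors $\omega$, with equality exactly on an eigenspace. This gives (c) and (d).

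The non-elliptical example is constructed in the Appendix. ∎

Statement (b) implies (a) even for hyperplanes. When $A\Sigma A^T$ is a multiple of $I$, every $P$ is a classical solution. So (b) makes $f$ a function of $u^T\Sigma u$, and the argument from (8) applies.

## 7. COMPARISON WITH $M$-ESTIMATION

Kamiya and Eguchi [12, Section 7] contrast weighting by the residual with weighting by the Mahalanobis distance, and give reasons to prefer the former for PCA. Our results identify a cost of this choice.

An affine equivariant scatter matrix $V$ transforms as $AVA^T$. Its principal subspaces therefore have properties (c) and (e) at *every* distribution where $V$ is defined and positive definite. They also have property (b) at many non-elliptical distributions, such as the uniform distribution on a cube, where symmetry forces $V\propto\Sigma$. With residual weights and $k\le p-2$, each of these properties is confined to the elliptical family. Moreover, by property 3 of Theorem 2.2, the ties include matrices $A$ for which all eigenvalues of $A\Sigma A^T$ are distinct.

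In [12] the center is in general estimated together with the subspace. Suppose that $x$ has a symmetric density with convex upper level sets, or is a mixture of such distributions. Anderson's inequality [1] states that a translation cannot then increase the probability of a symmetric convex set. Consequently

$$
\min_\mu E\,\rho(\tfrac12\|P(Ax-\mu)\|^2)=L_A(P),
$$

and our theorems apply unchanged to the objective function minimized over $\mu$. This covers the normal mixtures of Section 2.

We have not treated an estimated center for other distributions, nor distributions without second moments. Also, the proof is a limiting argument, and it gives no bound on the condition number of the matrices in $\mathcal B$.

## APPENDIX

### Proof of Corollary 2.1

Let $A\in\mathcal B_1$; the other case is symmetric. Rename $Ax$ as $x$, so that the objective function is $F(P)/2$. By concavity,

$$
F(P')\le F(P)+\operatorname{tr}\{W(P)(P'-P)\}, \tag{9}
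$$

and the inequality is strict unless $x^T(P'-P)x=0$ almost surely. The algorithm minimizes the right side over $P'\in\mathcal P$. Hence it never increases $F$, as was shown in [12].

Let $P$ be a local minimizer of $F$ on $\mathcal P$. By (9) it is a local, and hence a global, minimizer of $P'\mapsto\operatorname{tr}\{W(P)P'\}$. We claim that it is the only one.

Otherwise $W(P)$ has unit eigenvectors $\gamma\in\operatorname{range}P$ and $\gamma'\in\ker P$ with the same eigenvalue. Rotating $\gamma$ toward $\gamma'$ gives projections $P_\theta$ for which the trace in (9) vanishes. With $y=\gamma^Tx$ and $y'=\gamma'^Tx$,

$$
x^T(P_\theta-P)x=\sin\theta\,\{2yy'\cos\theta+(y'^2-y^2)\sin\theta\}.
$$

Since $\Sigma$ is nonsingular, this vanishes almost surely for at most one $\theta\in(0,\pi)$. So $F(P_\theta)<F(P)$ for arbitrarily small $\theta$, a contradiction.

The update therefore fixes each local minimizer and is continuous near it. In particular, it maps a neighborhood of the compact set $\mathop{\rm argmin}_{U_2}F$ into $U_2$. For small $\tau>0$, the set $\{P\in U_2:F(P)<\min_{U_2}F+\tau\}$ is open and lies in this neighborhood. It is thus mapped into itself, while $T(A)\subset U_1$. ∎

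### Proof of Lemma 4.1

Write $\mathbb T=\mathbb R/\mathbb Z$, and suppose that no fiber is all of $\mathbb T$. Define

$$
\alpha_s(\theta)=\frac{\int_0^\theta\operatorname{dist}((s,t),Z)\,dt}{\int_0^1\operatorname{dist}((s,t),Z)\,dt}.
$$

The real function $\alpha_s(\theta)-\theta$ is jointly continuous and is periodic in $\theta$. So $\alpha_s$ induces a map of $\mathbb T$, and $s\mapsto\alpha_s(\nu(s))$ has the same degree as $\nu$.

Modulo one, $\alpha_s$ takes a single value $a(s)$ on the arc $Z_s$. The map $a:\mathcal D\to\mathbb T$ has a compact graph and is therefore continuous. Hence its restriction to $\partial\mathcal D$ has degree zero.

For $s\in\partial\mathcal D$ the integrand is positive on both sides of $\nu(s)$, so $\alpha_s(\nu(s))\ne a(s)$ in $\mathbb T$. But two maps into a circle which never agree have the same degree. This is a contradiction. ∎

### Proof of Lemma 5.1

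For $y\in\mathbb R^d$ put $Y=(y,1)$ and

$$
h(y)=H(Y),\qquad M(y)=\nabla^2h(y),\qquad C(y)=\frac{M(y)^{-1}}{N(Y)\|Y\|}.
$$

The matrix $M(y)$ is positive definite.

Let $\xi,v\in\mathbb R^d$ be nonzero with $\xi^Tv=0$. The vector $w=(\xi,-\xi^Ty)$ is orthogonal to $Y_t=(y+tv,1)$ for all $t$. In the definition of $\sigma_H(Y_t,w)$ we may add a multiple of $Y_t$ to $b$, and so make the last coordinate of $b$ zero. Hence

$$
\sigma_H(Y_t,w)=1/\{\xi^TM(y+tv)^{-1}\xi\}.
$$

The function $N(u)\|u\|\sigma_H(u,w)$ is homogeneous of degree two in $u$. The hypothesis therefore implies that

$$
t\mapsto\frac1{\xi^TC(y+tv)\xi}\quad\text{is a positive polynomial of degree at most two.} \tag{10}
$$

*Step 1: $h$ is smooth.* By interpolation, the coefficients of the polynomial in (10) are continuous in $y$. So the derivatives $\partial_v^m(\xi^TC\xi)$ exist and are continuous for all $m$ and all $v\perp\xi$.

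Multiply $C$ by a smooth function of compact support, and let $\hat C(\zeta)$ be the Fourier transform of the product. Letting $v$ run through a basis of $\xi^\perp$, we find that

$$
\operatorname{dist}(\zeta,\mathbb R\xi)^m\,\xi^T\hat C(\zeta)\xi
$$

is bounded for every $m$. Choose finitely many pairwise nonparallel vectors $\xi$ such that the values $\xi^TX\xi$ determine a symmetric matrix $X$, even after any one of them is omitted. For each $\zeta$, all but at most one of these vectors satisfy $\operatorname{dist}(\zeta,\mathbb R\xi)\ge\text{const}\cdot\|\zeta\|$. Thus $\hat C$ decreases faster than any power. It follows that $C$, $M$ and $h$ are infinitely differentiable.

*Step 2: an equation for the third derivative.* Fix $y$, and let $h_3$ be the trilinear form of third derivatives of $h$ at $y$. Put $\tau_m=\xi^T(\partial_v^mC)\xi$. The third derivative of (10) vanishes, which means that

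$$
6\tau_1^3=\tau_0(6\tau_1\tau_2-\tau_0\tau_3). \tag{11}
$$

Let $v$ range over a plane in $\mathbb R^d$. Let $v'$ be its rotation through a right angle in that plane, with respect to the inner product $M=M(y)$, and take $\xi=Mv'$. Then $\xi^Tv=0$, and each $\tau_m$ is a polynomial in $v$.

Here $\tau_0$ is a positive multiple of $v^TMv$, which is irreducible over $\mathbb R$. By (11), $v^TMv$ divides $\tau_1$. Modulo $v^TMv$, the polynomial $\tau_1$ is a nonzero constant times $h_3(v,v',v')$. Also, $h_3(v,v,v)+h_3(v,v',v')$ equals $v^TMv$ times the trace of $h_3(v,\cdot,\cdot)$ on the plane, taken with respect to $M$. Hence $v^TMv$ divides $h_3(v,v,v)$.

The ratio $h_3(v,v,v)/v^TMv$ is thus linear on every plane, and so on $\mathbb R^d$. Call it $3\sum_i\ell_iv_i$. With subscripts on $h$ denoting derivatives, polarization gives

$$
h_{ijl}=\ell_ih_{jl}+\ell_jh_{il}+\ell_lh_{ij}.
$$

Contraction with $M^{-1}$ yields $\partial_l\log\det M=(d+2)\ell_l$. Putting $\phi=(\det M)^{-1/(d+2)}$, we obtain

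$$
\phi h_{ijl}+\phi_ih_{jl}+\phi_jh_{il}+\phi_lh_{ij}=0. \tag{12}
$$

This says that the affine cubic form of the graph of $h$ vanishes. The next step is the relevant part of the classical Maschke–Pick–Berwald theorem, according to which such a graph is a quadric (Nomizu and Sasaki [16]).

*Step 3: $\phi^2$ is quadratic on lines.* Differentiate (12) with respect to $y_m$. The other terms of the result add up to an expression symmetric in $l$ and $m$, so $\phi_{im}h_{jl}+\phi_{jm}h_{il}$ is symmetric in $l$ and $m$ as well. Contraction with $v_iv_j$ shows that $(\nabla^2\phi)v$ is parallel to $Mv$ for every $v$. Hence $\nabla^2\phi=\lambda M$ for a smooth function $\lambda$.

Symmetry of the third derivatives gives $\lambda_lh_{ij}=\lambda_jh_{il}$, and contraction with $M^{-1}$ gives $(d-1)\lambda_l=0$. So $\lambda$ is constant.

Along any line, (12) reads $(\phi^3h'')'=0$. Therefore

$$
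(\phi^2)'''=2\phi^{-2}(\phi^3\phi'')'=0.
$$

*Step 4: conclusion.* Consider a line with direction $v$. Take a fixed nonzero $\xi\perp v$, and put $b=M^{-1}\xi$ along the line. Since $v^TMb=0$, equation (12) gives

$$
(\xi^TM^{-1}\xi)'=-h_3(v,b,b)=(\phi'/\phi)\,\xi^TM^{-1}\xi.
$$

Thus $\xi^TM^{-1}\xi$ is a constant multiple of $\phi$ on the line. By (10) there is a polynomial $R(t)$ such that

$$
N(Y_t)^2\,\|Y_t\|^2=R(t)^2\,\phi(y+tv)^2.
$$

The irreducible quadratic $\|Y_t\|^2$ occurs to an odd power on the left, so it divides $\phi^2$. By Step 3 the quotient is constant. Hence $\phi/\|Y\|$ is constant on every line, and so on $\mathbb R^d$.

In particular $\lambda\neq0$, and $h-\kappa\|Y\|$ is affine for some constant $\kappa$. The Hessian of $H-\kappa\|u\|$ therefore vanishes on an open half-space. By evenness and continuity it vanishes on all of $\mathbb R^{d+1}\setminus\{0\}$. The homogeneous function $H-\kappa\|u\|$ is then linear and even, and so it is zero. ∎

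### Construction of the Example in Theorem 6.1

By rescaling $x$ we may take $\eta=1/2$, so that $f(u)=E\min\{(u^Tx)^2,1\}$. Start from the density proportional to $(1+\|x\|^2)^{-(p+3)/2}$, which has finite second moments. Its function $f$ has the form $f_0(\|u\|)$, with $f_0$ smooth and strictly increasing on $(0,\infty)$.

Take a smooth function $\beta\not\equiv0$ with compact support in $(1,2)$. For small $\varepsilon>0$ and $u\neq0$, define $R(u)>0$ by

$$
\frac{u_1^2}{\{R+\varepsilon\beta(R)\}^2}+\frac{u_2^2+\dots+u_p^2}{R^2}=1.
$$

The difference $R(u)-\|u\|$ is smooth, vanishes unless $1<\|u\|<2$, and is $O(\varepsilon)$ together with each of its derivatives. The level sets of $f_0(R(u))$ are centered ellipsoids which are not all dilates of one another. It therefore suffices to find a suitable density whose function $f$ is $f_0(R(u))$.

For a unit vector $\omega$ and $t>0$, put

$$
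D(t,\omega)=t^2\{f_0(R(\omega/t))-f_0(1/t)\},\qquad m_\omega(\pm t)=-\frac14\frac{\partial}{\partial t}\Big(\frac1t\frac{\partial D}{\partial t}\Big).
$$

The function $m_\omega$ is smooth and supported in $1/2\le|t|\le1$. Integration by parts gives

$$
\int\min\{s^2,t^2\}\,m_\omega(s)\,ds=D(t,\omega). \tag{13}
$$

Taking $t$ small and then large, we get $\int m_\omega(s)\,ds=\int s^2m_\omega(s)\,ds=0$. Define the even function

$$
\Psi(\zeta)=\int\cos(\|\zeta\|s)\,m_{\zeta/\|\zeta\|}(s)\,ds,\qquad\Psi(0)=0.
$$

Because of the two vanishing moments, its derivatives of order $j$ are $O(\varepsilon\|\zeta\|^{4-j})$ near the origin. At infinity they are $O(\varepsilon\|\zeta\|^{-l})$ for every $l$. For $j\le p+3$ they are therefore derivatives in the sense of distributions, with $L^1$ norms $O(\varepsilon)$.

Consequently the inverse Fourier transform of $\Psi$ is real, even and continuous, and it is bounded by a constant times $\varepsilon(1+\|x\|)^{-p-3}$. Its integral is $\Psi(0)=0$. Adding it to the initial density gives, for small $\varepsilon$, a positive continuous symmetric density with finite second moments.

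Restricting $\Psi$ to the line $\mathbb R\omega$ shows that the density of $\omega^Tx$ changes by $m_\omega$. By (13), $f(\omega/t)$ changes by $D(t,\omega)/t^2$. The new function is thus $f(u)=f_0(R(u))$, as required. ∎
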